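\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf Two-Level Gradient Methods with Regularization:}

\vspace{5pt}

{\Large \bf the Threshold for Strong Convergence}

\vspace{5pt}

{\Large \bf and Sharp Variation Estimates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Konnov's two-level gradient methods converge strongly in Hilbert spaces if the inner tolerance vanishes faster than the regularization parameter. We prove that the gradient projection version still converges strongly when these quantities are proportional, and that the loss in complexity then disappears. Its iterates have bounded cubic variation. The exponent three cannot be reduced, and strong convergence may fail if the ratio of the two quantities tends to infinity, however slowly. The conditional gradient version with proportional parameters need not converge even weakly.
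\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space and let $f$ be a smooth convex function on a closed convex set $D\subseteq H$. We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in D}\to f(x),
\end{equation}
with solution set $D^*$ and optimal value $f^*$, and put $\Delta(x)=f(x)-f^*$. Gradient and proximal processes for (\ref{eq:P}) may converge weakly but not strongly; see \cite{Bai78,Gul91,Fis26}. The usual remedy is to add the term $0.5\varepsilon\|x\|^2$ to $f$ and let $\varepsilon$ tend to zero \cite{Tik63}.

In the two-level methods of Konnov \cite{Kon17}, gradient projection or conditional gradient iterations are made with a fixed $\varepsilon=\varepsilon_l$ until a residual drops below a tolerance $\delta_l$. Both methods converge strongly if $\delta_l/\varepsilon_l\to0$. Under the rule
\begin{equation}\label{eq:rule}
\varepsilon_l=\nu^l\varepsilon_0,\qquad \delta_l=\varepsilon_l^{1+\sigma},
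\end{equation}
with $\nu\in(0,1)$ and $\sigma\in(0,1]$, they reach $\Delta(x)\le\alpha$ in $O(\alpha^{-1-2\sigma})$ iterations. The value $\sigma=0$ would give the order $1/\alpha$ of the basic methods, but it is excluded for a clear reason. The stopping test then bounds the distance to the regularized solution only by a constant. We ask whether strong convergence is really lost at $\sigma=0$ and, if it is not, where it is lost.

To give a quantitative answer, we define the $p$-variation of a sequence by
$$
V_p(\{x^k\})=\sup_{k_0<k_1<\dots<k_n}\ \sum_{i=1}^n\|x^{k_i}-x^{k_{i-1}}\|^p .
$$
If $V_p\le C$, the sequence converges strongly and makes at most $C\eta^{-p}$ successive displacements of size $\eta$ or more. For the gradient projection version under (\ref{eq:rule}) we obtain the following picture.
\begin{center}
\begin{tabular}{c|c|c}
 & strong convergence & least $p$ with $V_p<\infty$\\
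 & for all problems & for all problems\\ \hline
$\sigma>0$ & yes \cite{Kon17} & $2$\\
$\sigma=0$ & yes & $3$\\
$-1<\sigma<0$ & no & none
\end{tabular}
\end{center}
More generally, boundedness of $\delta_l/\varepsilon_l$ is sufficient, whereas every choice with $\delta_l/\varepsilon_l\to\infty$ fails on some problem. A constant ratio gives the complexity $o(1/\alpha)$. A large constant ratio also preserves the linear rate under quadratic growth, which no choice with $\delta_l/\varepsilon_l\to0$ does. The conditional gradient version, in contrast, may diverge already at $\sigma=0$.

Strong convergence together with the order $1/\alpha$ is known for other schemes, notably the Halpern iteration; see \cite{Hal67,Lie21}. The closest result is due to He, Xu, Dong and Mei \cite{HXDM24}. They designed adaptive Halpern parameters that dominate the residual, and showed that the iterates either have finite length or converge to the projection of the anchor. The same alternative appears in our Theorem \ref{thm:1}. Quantitative forms of strong convergence for regularized iterations are usually rates of metastability; see \cite{Koh11,DP20,DL26}. A variation estimate, familiar from ergodic theory \cite{JOR96}, is a stronger statement. For the exact regularization path the exponent two follows from a classical monotonicity argument; cf.\ \cite{Koh11}. To our knowledge, neither the threshold nor the exponent three has been observed before.

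\section{Properties of the two-level gradient projection method}

We use the following assumptions on the problem and on the parameters.

{\bf (A1)} {\em The set $D$ is closed and convex, $f$ is convex and has an $L$-Lipschitz gradient on $D$, and $D^*\ne\varnothing$.}

{\bf (A2)} {\em $\varepsilon_l=\nu^l\varepsilon_0$ with $\nu\in(0,1)$ and $\varepsilon_0\in(0,1]$; $\delta_l=\rho_l\varepsilon_l>0$ and $\delta_l\to0$.}

Put $\varphi_l(x)=f(x)+0.5\varepsilon_l\|x\|^2$. Let $z^l$ be the minimizer of $\varphi_l$ on $D$ and $\varphi_l^*=\varphi_l(z^l)$. The point of least norm in $D^*$ is denoted by $x_n^*$ or $z^\infty$, and the projection onto $D$ by $\pi_D$. We state the method of \cite{Kon17} with one running index $k$.

\medskip
\noindent{\bf Method (GPRM).}

{\em Step 0:} Choose $x^0=w^0\in D$ and $\beta,\theta\in(0,1)$. Put $k=0$, $l=1$.

{\em Step 1:} Compute $y^k=\pi_D[x^k-\varphi_l'(x^k)]$ and $d^k=y^k-x^k$.

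{\em Step 2 (closing iteration):} If $\|d^k\|\le\delta_l$, take $\lambda_k\in\{0,1\}$ that minimizes $\varphi_l(x^k+\lambda_kd^k)$, put $x^{k+1}=w^l=x^k+\lambda_kd^k$, increase $k$ and $l$ by one, and return to Step 1.

{\em Step 3 (descent iteration):} Take the largest $\lambda_k\in\{1,\theta,\theta^2,\dots\}$ with
\begin{equation}\label{eq:arm}
\varphi_l(x^k+\lambda_kd^k)\le\varphi_l(x^k)-\beta\lambda_k\|d^k\|^2,
\end{equation}
put $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one, and return to Step 1.
\medskip

The iterations with a given $l$ form {\em stage} $l$. Put $L'=L+\varepsilon_0$, $K=L'+1$, and $\gamma=\min\{1,2\theta(1-\beta)/L'\}$.

\begin{proposition}\label{pro:1}
{\em (\cite[Proposition 1, Lemmas 1, 2 and 4]{Kon17})} Let {\bf (A1)} and {\bf (A2)} hold. Then $\{z^l\}$ converges strongly to $x_n^*$ and $\{\|z^l\|\}$ is nondecreasing. The search (\ref{eq:arm}), applied at any point of $D$, returns a step-size of at least $\gamma$, and each stage is finite.
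\end{proposition}

For $l\le m\le\infty$ we have $\|z^l\|\le\|z^m\|$, hence $f(z^m)\le f(z^l)$. Together with the strong convexity of $\varphi_l$ this gives
\begin{equation}\label{eq:path}
\|z^m-z^l\|^2\le(2/\varepsilon_l)(\varphi_l(z^m)-\varphi_l^*)\le\|z^m\|^2-\|z^l\|^2 .
\end{equation}
The first lemma is a slight variant of \cite[Lemma 3]{Kon17}.

\begin{lemma}\label{lm:1}
Let {\bf (A1)} and {\bf (A2)} hold. For each iteration $k$ of stage $l$ and each $x\in D$,
\begin{equation}\label{eq:res}
\varphi_l(y^k)-\varphi_l(x)\le K\|d^k\|\|y^k-x\|-0.5\varepsilon_l\|y^k-x\|^2\le K^2\|d^k\|^2/(2\varepsilon_l).
\end{equation}
\end{lemma}
{\bf Proof.} The projection satisfies
\begin{equation}\label{eq:proj}
\langle\varphi_l'(x^k)+d^k,x-y^k\rangle\ge0\quad\forall x\in D.
\end{equation}
Therefore
$$
\langle\varphi_l'(y^k),y^k-x\rangle\le\langle\varphi_l'(y^k)-\varphi_l'(x^k)-d^k,y^k-x\rangle\le K\|d^k\|\|y^k-x\|.
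$$
Strong convexity yields the first inequality, and maximization in $\|y^k-x\|$ yields the second.
\QED

Applying (\ref{eq:res}) to a closing iteration, we obtain
\begin{gather}
\varphi_l(w^l)-\varphi_l^*\le0.5K^2\rho_l^2\varepsilon_l,\qquad \|w^l-z^l\|\le K\rho_l,\label{eq:w}\\
\Delta(w^l)\le0.5\varepsilon_l(K^2\rho_l^2+\|x_n^*\|^2).\label{eq:val}
\end{gather}
If $\rho_l$ does not tend to zero, (\ref{eq:w}) does not imply convergence. We use instead the contraction that the regularization accumulates over many stages.

\begin{lemma}\label{lm:2}
Let {\bf (A1)} and {\bf (A2)} hold and put $G=\varphi_0(w^0)-f^*$. There are numbers $\xi_k\ge0$ with
\begin{equation}\label{eq:xi}
\sum_k\xi_k\le(2+L'/\beta)G+L'\sum_l\min\{G/(\beta\gamma),\delta_l^2\}
\end{equation}
such that, for each iteration $k$ of stage $l$ and for $l\le m\le\infty$,
\begin{equation}\label{eq:fej}
\|x^{k+1}-z^m\|^2\le(1-\lambda_k\varepsilon_l)\|x^k-z^m\|^2+\lambda_k\varepsilon_l(\|z^m\|^2-\|z^l\|^2)+\xi_k .
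\end{equation}
\end{lemma}
{\bf Proof.} Put $\xi_k=2(\varphi_l(x^k)-\varphi_l(x^{k+1}))+L'\lambda_k^2\|d^k\|^2$. By (\ref{eq:proj}),
$$
\langle d^k,x^k-z^m\rangle\le\langle\varphi_l'(x^k),z^m-x^k\rangle-\langle\varphi_l'(x^k),d^k\rangle-\|d^k\|^2 .
$$
Since $\lambda_k\in[0,1]$, it follows that
$$
\|x^{k+1}-z^m\|^2-\|x^k-z^m\|^2\le2\lambda_k\langle\varphi_l'(x^k),z^m-x^k\rangle-2\lambda_k\langle\varphi_l'(x^k),d^k\rangle .
$$
The Lipschitz condition gives $-2\lambda_k\langle\varphi_l'(x^k),d^k\rangle\le\xi_k$. Strong convexity bounds the other term by $2\lambda_k(\varphi_l(z^m)-\varphi_l^*)-\lambda_k\varepsilon_l\|x^k-z^m\|^2$. Now (\ref{eq:fej}) follows from (\ref{eq:path}).

The current value $\varphi_l(x^k)$ increases neither with $k$ nor with $l$, and stays in $[f^*,f^*+G]$. Hence the differences $\varphi_l(x^k)-\varphi_l(x^{k+1})$ sum to at most $G$. By (\ref{eq:arm}), the sum of $\lambda_k^2\|d^k\|^2$ over the descent iterations is at most $G/\beta$. At a closing iteration $\|d^k\|\le\delta_l$, and also $\beta\gamma\|d^k\|^2\le G$ by Proposition \ref{pro:1}. This proves (\ref{eq:xi}).
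\QED

Taking $m=\infty$ in (\ref{eq:fej}), we get
\begin{equation}\label{eq:bdd}
\|x^k-x_n^*\|^2\le\max\{\|w^0-x_n^*\|^2,\|x_n^*\|^2\}+\sum_i\xi_i .
\end{equation}

\section{Strong convergence and variation estimate}

In this section and the next one, $\rho_l\le\rho<\infty$ for all $l$. The letter $C$ denotes various constants that depend only on $\beta,\theta,\nu,\varepsilon_0,\rho$ and on upper bounds for $L$, $\|w^0\|$, $\|x_n^*\|$, $\Delta(w^0)$. Thus $\sum\xi_k\le C$ and $\|x^k\|\le C$.

Let $t_l$ be the sum of $\lambda_k$, and $s_l$ the sum of $\|x^{k+1}-x^k\|$, over stage $l$. The product $\varepsilon_lt_l$ measures the contraction supplied by (\ref{eq:fej}) during this stage. We show that the method cannot travel without receiving a proportional amount of contraction. Put
$$
E_l=\varphi_l(w^{l-1})-\varphi_l^*,\qquad E_l'=\varphi_l(w^{l-1})-\varphi_l(w^l).
$$

\begin{lemma}\label{lm:3}
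Let {\bf (A1)} and {\bf (A2)} hold with $\rho_l\le\rho$. Then
\begin{gather}
E_l\le C\varepsilon_l,\qquad E_l'\le C\varepsilon_l(\|w^l-w^{l-1}\|+\varepsilon_l),\label{eq:E}\\
s_l\le C\varepsilon_l(t_l+1),\qquad s_l\le C\sqrt{E_l/\varepsilon_l}+\delta_l\le C.\label{eq:s}
\end{gather}
\end{lemma}
{\bf Proof.} For $l=1$, (\ref{eq:E}) follows from $E_1'\le E_1\le G$. For $l\ge2$ and $x\in D$,
\begin{equation}\label{eq:id}
\varphi_l(w^{l-1})-\varphi_l(x)=[\varphi_{l-1}(w^{l-1})-\varphi_{l-1}(x)]+0.5(\varepsilon_{l-1}-\varepsilon_l)(\|x\|^2-\|w^{l-1}\|^2).
\end{equation}
By (\ref{eq:res}) for the closing iteration of stage $l-1$, the expression in square brackets is at most $K\delta_{l-1}(\|x-w^{l-1}\|+\delta_{l-1})$. Taking $x=z^l$ and $x=w^l$ gives (\ref{eq:E}).

Let $s'$ be the part of $s_l$ due to the descent iterations, so that $s_l\le s'+\delta_l$. The Cauchy--Schwarz inequality, (\ref{eq:arm}) and (\ref{eq:E}) yield
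$$
(s')^2\le t_lE_l'/\beta\le C\varepsilon_lt_l(s'+\varepsilon_l).
$$
Hence $s'\le\max\{\varepsilon_l,2C\varepsilon_lt_l\}$, which proves the first bound in (\ref{eq:s}).

Next put $e_k=\varphi_l(x^k)-\varphi_l^*$. At a descent iteration, convexity, (\ref{eq:res}) and (\ref{eq:arm}) give
$$
e_{k+1}\le(1-\lambda_k)e_k+\lambda_kK^2\|d^k\|^2/(2\varepsilon_l),\qquad \beta\lambda_k\|d^k\|^2\le e_k-e_{k+1}.
$$
Therefore $\lambda_k\le C(e_k-e_{k+1})/(\varepsilon_le_k)$. Multiplying this by the preceding inequality and taking the square root, we obtain
$$
\lambda_k\|d^k\|\le C(e_k-e_{k+1})/\sqrt{\varepsilon_le_k}\le2C(\sqrt{e_k}-\sqrt{e_{k+1}})/\sqrt{\varepsilon_l}.
$$
Summation gives the second bound in (\ref{eq:s}).
\QED

The main convergence result combines the last two lemmas.

\begin{theorem}\label{thm:1}
Let {\bf (A1)} and {\bf (A2)} hold with $\rho_l\le\rho$, and let $\{x^k\}$ be generated by (GPRM). Then:

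(i) $V_3(\{x^k\})\le C$;

(ii) $\{x^k\}$ converges strongly to some $\bar x\in D^*$, and $\|\bar x-x_n^*\|\le K\liminf\rho_l$;

(iii) if $\bar x\ne x_n^*$, then $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{theorem}
{\bf Proof.} We group the stages into windows. Put $l_0=0$ and let $l_i$ be the least integer with
$$
\sum_{l_{i-1}<l\le l_i}\varepsilon_lt_l\ge2 .
$$
Window $i$ consists of the stages in this sum. If no such integer exists, we put $l_i=\infty$, and this window is the last one. Apply the second bound in (\ref{eq:s}) to the final stage of a window, if there is one, and the first bound to its other stages. We see that the length of the trajectory in each window is at most $C$.

Put $b_i=\|z^{l_i}\|^2-\|z^{l_{i-1}}\|^2$ and let $\Xi_i$ be the sum of $\xi_k$ over window $i$. Then $\sum_i(b_i+\Xi_i)\le C$. Let $r_i$ be the supremum of $\|x^k-z^{l_i}\|$ over the iterations $k$ of window $i$, and put $a_i=\|w^{l_i}-z^{l_i}\|^2$ if $l_i$ is finite. By (\ref{eq:path}),
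$$
\|w^{l_{i-1}}-z^{l_i}\|^2\le2a_{i-1}+2b_i .
$$
Within the window, (\ref{eq:fej}) gives
$$
\|x^{k+1}-z^{l_i}\|^2-b_i\le(1-\lambda_k\varepsilon_l)(\|x^k-z^{l_i}\|^2-b_i)+\xi_k .
$$
The product of the factors $1-\lambda_k\varepsilon_l$ over a finite window is at most $e^{-2}<1/4$. Hence
$$
r_i^2\le2a_{i-1}+3b_i+\Xi_i,\qquad a_i\le0.5a_{i-1}+1.5b_i+\Xi_i .
$$
Since $a_0\le C$, we conclude that $\sum a_i\le C$ and $\sum r_i^2\le C$.

Take any increasing sequence of indices and consider the increments of $\{x^k\}$ between its consecutive terms. The increments with both indices in window $i$ have norms at most $2r_i$, and these norms sum to at most $C$. So their cubes sum to at most $Cr_i^2$. By (\ref{eq:path}), an increment from window $i$ to a window $j>i$ has squared norm at most
$$
3(r_i^2+r_j^2+b_{i+1}+\dots+b_j).
$$
Each window is entered and left at most once, so these squared norms sum to at most $C$. The same then holds for the cubes, and (i) is proved.

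By (i), $\{x^k\}$ is a Cauchy sequence, and (ii) follows from (\ref{eq:w}), (\ref{eq:val}) and Proposition \ref{pro:1}. If there are infinitely many windows, then $r_i\to0$ and $\bar x=x_n^*$. Otherwise the total length is finite. This gives (iii).
\QED

For comparison, we record what the same argument gives when $\sigma>0$.

\begin{proposition}\label{pro:2}
Let {\bf (A2)} hold with $\sum\rho_l<\infty$. Then $V_2(\{x^k\})<\infty$ for each problem satisfying {\bf (A1)}, and the exponent $2$ cannot be reduced.
\end{proposition}
{\bf Proof.} From (\ref{eq:id}) with $x=z^l$ and (\ref{eq:w}) we get
$$
E_l/\varepsilon_l\le C(\rho_{l-1}+\|z^l\|^2-\|z^{l-1}\|^2),\quad l\ge2 .
$$
Hence $\sum s_l^2<\infty$ by (\ref{eq:s}). Estimate the increments as above, but treat each stage as a window, so that $r_l\le s_l+K\rho_l$. The squared increments inside stage $l$ sum to at most $s_l^2$, and $V_2<\infty$ follows.

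Now let $D=\ell_2$ and $f(x)=0.5\sum_j\varepsilon_j(x_j-c_j)^2$, where $c\in\ell_2$ belongs to no $\ell_p$ with $p<2$. The $l$-th coordinate of $z^{l+1}-z^l$ equals $c_l(1/(1+\nu)-1/2)$, and $\sum\|w^l-z^l\|<\infty$. So $V_p=\infty$ for $p<2$.
\QED

\section{Complexity estimate}

Let $l(\alpha)$ be the least $l\ge1$ such that $\Delta(w^m)\le\alpha$ for all $m\ge l$. The complexity $N(\alpha)$ is the total number of iterations in stages $1,\dots,l(\alpha)$. We denote by $N_{(l)}$ the number of descent iterations in stage $l$.

\begin{theorem}\label{thm:2}
Let {\bf (A1)} and {\bf (A2)} hold with $\rho_l\equiv\rho$, and let $\bar x$ be the limit of (GPRM).

(i) We have $N(\alpha)\le C/\alpha$ for $\alpha\in(0,1]$, and $\alpha N(\alpha)\to0$ as $\alpha\to0$.

(ii) Let $q\ge2$, and suppose that on each bounded subset of $D$ the function $\Delta(x)$ dominates a positive multiple of ${\rm dist}(x,D^*)^q$. If $\beta\rho>\|\bar x\|$, which is true for all sufficiently large $\rho$, then
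$$
N(\alpha)=O(\ln(1/\alpha))\ \mbox{ for } q=2,\qquad N(\alpha)=O(\alpha^{2/q-1})\ \mbox{ for } q>2 .
$$
\end{theorem}
{\bf Proof.} By (\ref{eq:arm}) we have $\beta\gamma\delta_l^2N_{(l)}\le E_l'$, so (\ref{eq:E}) gives
$$
\varepsilon_l(N_{(l)}+1)\le C(\|w^l-w^{l-1}\|+\varepsilon_l).
$$
The right-hand side is at most $C$, and it tends to zero by Theorem \ref{thm:1}. By (\ref{eq:val}), $1/\varepsilon_{l(\alpha)}\le C/\alpha$. Since $1/\varepsilon_l$ grows geometrically, summation proves (i).

For (ii), apply (\ref{eq:res}) to the closing iteration of stage $l$, with $x$ the projection of $y^k$ onto $D^*$. This gives $\Delta(y^k)\le C\varepsilon_l\,{\rm dist}(y^k,D^*)$. The growth condition now implies
$$
\Delta(w^l)\le\Delta(y^k)+C\varepsilon_l\delta_l=O(\varepsilon_l^{q/(q-1)}).
$$
At descent iterations $\|d^k\|>\rho\varepsilon_l$, hence
$$
\beta\rho\varepsilon_l(s_l-\delta_l)\le E_l'\le\Delta(w^{l-1})+\varepsilon_l(\|\bar x\|+o(1))s_l .
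$$
If $\beta\rho>\|\bar x\|$, then $s_l=O(\varepsilon_l^{1/(q-1)})$ and $N_{(l)}\le s_l/(\gamma\delta_l)=O(\varepsilon_l^{(2-q)/(q-1)})$. Summing until $\varepsilon_l$ is of order $\alpha^{(q-1)/q}$, we obtain both estimates. Finally, (\ref{eq:xi}) and (\ref{eq:bdd}) show that $\|\bar x\|^2=O(\ln\rho)$ as $\rho\to\infty$.
\QED

The orders in (ii) are those known for the gradient projection method without regularization; see \cite{BNPS17}. The linear rate is lost whenever $\rho_l\to0$. Indeed, take $D=\mathbb{R}^2$, $f(x)=0.5(x_1-1)^2$ and $w^0=(0,1)$, so that $q=2$. The stopping test gives $\Delta(w^l)=(0.5+o(1))\varepsilon_l^2$. The second coordinate tends to zero and is multiplied by $1-\lambda_k\varepsilon_l>0$ at each iteration, hence $\sum\varepsilon_lN_{(l)}=\infty$. Since $N(\varepsilon_l^2/4)\ge N_{(l)}$ for large $l$, the estimate $N(\alpha)=O(\alpha^{-s})$ fails for every $s<1/2$.

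The price of a constant ratio is that the limit need not be $x_n^*$. In the same example with a large constant $\rho$, the numbers $N_{(l)}$ are bounded and the second coordinate has a positive limit.

\section{Sharpness of the threshold and of the exponent}

In this section we prescribe a trajectory first and then find a function that produces it. This is a known strategy; see \cite{THG17,BP22}. We need a simple interpolation lemma, which rests on the standard smoothing of a supremum of affine functions.

\begin{lemma}\label{lm:4}
Let $\kappa\in(0,1)$, $\|x^k\|\le1$, and $0=k_0<k_1<\dots$. Let nonzero vectors $g^1,g^2,\dots$ satisfy $\|g^1\|\le1$ and, for all $j\ge1$,
\begin{align}
3\|g^{j+1}\|&\le\kappa\|g^j\|^2,\label{eq:R0}\\
\langle g^j,x^k-x^{k_j}\rangle&\ge5\kappa\|g^j\|^2\quad\mbox{for } k_{j-1}\le k<k_j,\label{eq:R1}\\
\langle g^j,x^k-x^{k_j}\rangle&\le2\kappa\|g^j\|^2\quad\mbox{for } k\ge k_j.\label{eq:R2}
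\end{align}
Then there is a convex function $f$ on $H$ with a Lipschitz gradient and a global minimizer in the unit ball such that, for $k_{j-1}\le k<k_j$,
\begin{equation}\label{eq:int}
f'(x^k)=g^j,\qquad f(x^{k+1})-f(x^k)\le\langle g^j,x^{k+1}-x^k\rangle+5\kappa\|g^j\|^2 .
\end{equation}
The last term may be omitted if $k+1<k_j$.
\end{lemma}
{\bf Proof.} Put $F_j(x)=\langle g^j,x-x^{k_j}\rangle-3\kappa\|g^j\|^2$ and $F=\sup_jF_j$. The function $F$ is convex and Lipschitz, and $F\ge0$ because $F_j\to0$ pointwise. Its Moreau envelope
$$
f(x)=\min_y\{F(y)+\|x-y\|^2/(2\kappa)\}
$$
is convex and nonnegative and has a $(1/\kappa)$-Lipschitz gradient.

Let $k_{j-1}\le k<k_j$ and $y=x^k-\kappa g^j$. Then $F_j(y)\ge\kappa\|g^j\|^2$ by (\ref{eq:R1}). For $i<j$ we have $F_i(y)\le0$ by (\ref{eq:R2}). For $i>j$ we have $F_i(y)\le3\|g^i\|\le\kappa\|g^j\|^2$. Thus $g^j\in\partial F(y)$, and the minimum defining $f(x^k)$ is attained at $y$. It follows that
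$$
f'(x^k)=g^j,\qquad f(x^k)=\langle g^j,x^k-x^{k_j}\rangle-3.5\kappa\|g^j\|^2\le2\|g^j\|.
$$
In particular, $f(x^{k_j})\le2\|g^{j+1}\|\le\kappa\|g^j\|^2$, and both forms of (\ref{eq:int}) follow. Since $f(x^k)\to0$, any weak cluster point of $\{x^k\}$ minimizes $f$.
\QED

The next lemma describes polygonal lines that (GPRM) can be made to follow. We treat two cases together:
$$
\mbox{(a)}\ \ \rho_l\equiv\rho,\ \ \tau=\sqrt{\nu}/\rho;\qquad\qquad \mbox{(b)}\ \ \rho_l\to\infty,\ \ \tau=0 .
$$
In both cases we put $\kappa=(1-\beta)/40$ and $R=\min\{1,\,0.5\kappa(1-\nu)\inf_l\rho_l\}$. Note that $\tau R\le0.5\kappa(1-\nu)$.

\begin{lemma}\label{lm:5}
Let {\bf (A2)} and one of (a), (b) hold, and let $D$ be a closed convex set containing the unit ball. Let points $a^0=0,a^1,a^2,\dots$ satisfy $a^j\ne a^{j-1}$, $\|a^j\|\le R/8$, and
\begin{equation}\label{eq:geo}
\inf_{i>j}\left\langle\frac{a^j-a^{j-1}}{\|a^j-a^{j-1}\|}+\tau a^j,\ a^i-a^j\right\rangle>0\quad\mbox{for all } j\ge1 .
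\end{equation}
Then for any numbers $\zeta_j>0$ there are a function $f$ satisfying {\bf (A1)} and indices $l_1<l_2<\dots$ such that (GPRM) with $w^0=0$ gives $\|w^{l_j}-a^j\|\le2\zeta_j$ for all $j\ge1$.
\end{lemma}
{\bf Proof.} We may assume that $R/8\ge\zeta_0\ge\zeta_1\ge\dots$ and $5\zeta_{j-1}\le\|a^j-a^{j-1}\|$. By (\ref{eq:geo}), we may also take these numbers so small that
\begin{equation}\label{eq:geo2}
\left\langle\frac{a^j-\tilde a^{j-1}}{\|a^j-\tilde a^{j-1}\|}+\tau a^j,\ \tilde a^i-\tilde a^j\right\rangle\ge0\quad\mbox{for } i>j\ge1
\end{equation}
whenever $\|\tilde a^i-a^i\|\le\zeta_i$ for all $i$. Consider the auxiliary process that starts with $x^0=0$, $l=1$ and puts
$$
x^{k+1}=x^k+d^k,\qquad d^k=-g^j-\varepsilon_lx^k\quad\mbox{for } k_{j-1}\le k<k_j .
$$
An iteration is closing, and increases $l$ by one, if $\|d^k\|\le\delta_l$. The iterations with a given $j$ form {\em phase} $j$. We choose $g^j$ and $k_j$ by induction.

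{\em Construction of a phase.} Let phase $j$ begin at $x=x^{k_{j-1}}$ with $l=m$, and put $r=\|x\|\varepsilon_m/(1-\nu)$. The induction hypothesis is
\begin{equation}\label{eq:ind}
\|x-a^{j-1}\|\le\zeta_{j-1},\qquad r\le\kappa\|g^{j-1}\|\le\kappa\zeta_j .
\end{equation}
For $j=1$ the second condition is replaced by $r=0$. Put
$$
s=\|a^j-x\|,\qquad u=(a^j-x)/s,\qquad g^j=-c(u+\tau a^j).
$$
Here $c>0$ will be small, and $o(1)$ refers to $c\to0$. In case (a) we use only the values $c=\varepsilon_n/\tau$ with $n>m$. We have $4r\le s\le3R/8$ and $0.75c\le\|g^j\|\le1.25c$.

Define reference points by $\tilde x^{k_{j-1}}=x$ and
$$
\tilde x^{k+1}=\tilde x^k-g^j-c\tau\tilde x^k=\tilde x^k+c\,(u+\tau(a^j-\tilde x^k)).
$$
They move along the ray from $x$ through $a^j$, with steps of length between $c$ and $2c$, until they reach or pass $a^j$. Let $k_j$ be the first index at which this happens. Then $s/(2c)\le k_j-k_{j-1}\le s/c+1$. Since $\|x\|\le R/4$ and $\|x^{k+1}\|\le\|x^k\|+1.25c$, for small $c$ we have $\|x^k\|\le R$ throughout the phase.

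We claim that there is $\omega=o(1)$ with the following property. Every iteration with $\varepsilon_l>c(\tau+\omega)$, called {\em early}, is closing. Every other iteration, called {\em late}, satisfies $|\varepsilon_l-c\tau|\le c\omega$. In case (a) we take $\omega=0$. Indeed, $2R\le\rho(1-\sqrt\nu)$, so
\begin{align*}
\|d^k\|&\le\varepsilon_l(\rho\sqrt\nu+2R)\le\delta_l\quad\mbox{if } l<n,\\
\|d^k\|&\ge\varepsilon_l(\rho/\sqrt\nu-2R)>\delta_l\quad\mbox{if } l=n .
\end{align*}
In case (b), an iteration that is not closing has $\delta_l<c+R\varepsilon_l\le c+\delta_l/2$, that is, $\delta_l<2c$. We can therefore take $\omega=c+\sup\{2/\rho_l:\delta_l<2c\}$.

The early iterations come first and their number is $O(\ln(1/c))$. For small $c$ the phase thus begins with an early iteration and ends with a late one. During the early iterations $\tilde x^k=x+o(1)$ and $\|x^k\|\le\|x\|+o(1)$. Each of them has its own value of $l$, so the sum of $\varepsilon_l\|x^k\|$ over them is at most $r+o(1)$. The sum of $|\varepsilon_l-c\tau|\|x^k\|$ over the late iterations is $o(1)$. The identity
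$$
x^{k+1}-\tilde x^{k+1}=(1-c\tau)(x^k-\tilde x^k)-(\varepsilon_l-c\tau)x^k
$$
now gives
\begin{equation}\label{eq:dev}
\|x^k-\tilde x^k\|\le r+o(1)\quad\mbox{uniformly for } k_{j-1}\le k\le k_j .
\end{equation}

For small $c$, the late iterations satisfy $\varepsilon_l\le1-\beta$ and
\begin{equation}\label{eq:late}
\|d^k+g^j\|\le R\varepsilon_l\le cR(\tau+\omega)\le\kappa(1-\nu)\|g^j\|.
\end{equation}
Each of them therefore has $\langle g^j,x^k-x^{k+1}\rangle\ge(1-\kappa)\|g^j\|^2$, which proves (\ref{eq:R1}) for late $k$. For early $k$, (\ref{eq:dev}) yields
$$
\langle g^j,x^k-x^{k_j}\rangle\ge c(0.75s-2.5r-o(1))\ge c(s/8-o(1)),
$$
and (\ref{eq:R1}) again holds for small $c$.

Fix $c$ so small that, in addition, $\|g^j\|\le\zeta_{j+1}$ and $\|x^{k_j}-a^j\|\le\zeta_j$. If $j>1$, we also require that $3\|g^j\|\le\kappa\|g^{j-1}\|^2$ and that all points of the phase lie within $2\kappa\|g^{j-1}\|$ of the segment $[x,a^j]$. This is possible by (\ref{eq:ind}) and (\ref{eq:dev}). Inequality (\ref{eq:late}) at the last iteration then gives (\ref{eq:ind}) for the next phase.

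{\em Construction of the function.} Let $i>j$. By (\ref{eq:geo2}), $\langle g^j,y-x^{k_j}\rangle\le0$ for all $y\in[x^{k_{i-1}},a^i]$. The points of phase $i$ lie within $2\kappa\|g^j\|$ of this segment, so (\ref{eq:R2}) holds. Take $f$ from Lemma \ref{lm:4}. Then $\pi_D[x^k-\varphi_l'(x^k)]=x^{k+1}$ and
$$
\varphi_l(x^{k+1})-\varphi_l(x^k)\le-(1-0.5\varepsilon_l)\|d^k\|^2+5\kappa\|g^j\|^2 .
$$
At an early iteration the last term is absent, so Step 2 of (GPRM) selects $x^{k+1}$. At a late iteration $\|g^j\|\le2\|d^k\|$ and the right-hand side is at most $-\beta\|d^k\|^2$, so both Step 2 and Step 3 select $\lambda_k=1$. Thus (GPRM) reproduces the auxiliary process.

Finally, iteration $k_j$ is closing, so $x^{k_j+1}=w^{l_j}$ for some $l_j$, and
$$
\|w^{l_j}-x^{k_j}\|\le\|g^{j+1}\|+\kappa\|g^j\|\le\zeta_j .
$$
The assertion follows.
\QED

It remains to exhibit suitable polygonal lines. We start from a curve of unit vectors with
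$$
\langle\psi(t),\psi(t')\rangle=\exp(-(t-t')^2),
$$
for instance the normalized translates of $\exp(-2x^2)$ in $L^2(\mathbb{R})$. A Gaussian curve also underlies the counterexample in \cite{Fis26}. For $t'<t\le t''$, direct computation gives
\begin{equation}\label{eq:psi}
\begin{gathered}
\|\psi(t)-\psi(t')\|^2\le2\min\{1,(t-t')^2\},\\
\langle\psi(t)-\psi(t'),\psi(t'')-\psi(t)\rangle\ge-(t-t')^2 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:3}
Let $H$ be infinite-dimensional, let $D$ be a closed convex set containing its unit ball, and let {\bf (A2)} hold. Apply (GPRM) with $w^0=0$ and any $\beta,\theta\in(0,1)$.

(i) If $\rho_l\to\infty$, there is a function $f$ satisfying {\bf (A1)} for which $\{w^l\}$ does not converge strongly.

(ii) If $\rho_l\equiv\rho$, there is a function $f$ satisfying {\bf (A1)} for which $V_p(\{w^l\})=\infty$ for all $p\in(0,3)$.
\end{theorem}
{\bf Proof.} Suppose that points $v^0=0,v^1,\dots$ and numbers $h_j>0$ satisfy
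\begin{equation}\label{eq:v}
h_{j+1}\ge h_j/2,\quad\|v^j-v^{j-1}\|^2\le2h_j^2,\quad\langle v^j-v^{j-1},v^i-v^j\rangle\ge-h_j^2
\end{equation}
for $i>j\ge1$. We place them in a subspace of infinite codimension, take orthonormal vectors $e^1,e^2,\dots$ orthogonal to it, and put
$$
a^j=v^j+2\sum_{i=1}^jh_i(e^i+e^{i+1}).
$$
Then $\|a^j\|\le\|v^j\|+4(\sum_ih_i^2)^{1/2}$ and $0<\|a^j-a^{j-1}\|\le4h_j$. For $i>j$,
\begin{gather*}
\langle a^j-a^{j-1},a^i-a^j\rangle\ge-h_j^2+4h_jh_{j+1}\ge h_j^2,\\
\langle a^j,a^i-a^j\rangle\ge\langle v^j,v^i-v^j\rangle .
\end{gather*}
Hence the inner product in (\ref{eq:geo}) is at least
\begin{equation}\label{eq:mar}
h_j/4+\tau\langle v^j,v^i-v^j\rangle .
\end{equation}

(i) Put $h_j=b/j$ and $v^j=b\,(\psi(1+1/2+\dots+1/j)-\psi(0))$. Then (\ref{eq:v}) follows from (\ref{eq:psi}). Since $\tau=0$, Lemma \ref{lm:5} applies for small $b>0$. For each fixed $j$ we have $\|a^i-a^j\|\ge\|v^i-v^j\|\to\sqrt2\,b$ as $i\to\infty$. If we take $\zeta_j\to0$, then $\{w^l\}$ is not a Cauchy sequence.

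(ii) Put $n_q=\lceil\sqrt q\,\ln q\rceil$ for $q\ge q_0$, where $q_0\ge2$ is so large that $n_{q+1}^2\le2n_q^2$. Then $\sum n_q^{-2}<\infty$, but $\sum n_q^{1-p}=\infty$ for all $p<3$. Take copies $\psi_q$ of $\psi$ in mutually orthogonal subspaces. Divide the indices $j\ge1$ into consecutive blocks of sizes $n_q^2$. If $j$ is the $m$-th index of block $q$, put
$$
v^j=v^{j-m}+\frac{b}{n_q}\,(\psi_q(m/n_q)-\psi_q(0)),\qquad h_j=\frac{b}{n_q^2}.
$$
For this $j$ and any $i>j$, only the $q$-th subspace contributes to the inner products in (\ref{eq:v}) and (\ref{eq:mar}). So (\ref{eq:psi}) gives (\ref{eq:v}), and also
$$
\langle v^j,v^i-v^j\rangle\ge-2b^2/n_q^2=-2bh_j .
$$
By (\ref{eq:mar}), condition (\ref{eq:geo}) holds if $8b\tau<1$. Both $\|v^j\|^2$ and $\sum h_i^2$ are at most $2b^2\sum n_q^{-2}$, hence Lemma \ref{lm:5} applies for small $b>0$.

In block $q$, the values $m=0,n_q,2n_q,\dots,n_q^2$ give $n_q$ successive increments of $\{a^j\}$. Each has norm at least $\sqrt{2-2/e}\,b/n_q>b/n_q$. If the numbers $\zeta_j$ are small enough, the corresponding increments of $\{w^l\}$ have norms at least $b/(2n_q)$. Therefore
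$$
V_p(\{w^l\})\ge(b/2)^p\sum_qn_q^{1-p}=\infty
$$
for all $p\in(0,3)$.
\QED

Thus, for a monotone ratio $\{\rho_l\}$, (GPRM) converges strongly on all problems if and only if this ratio is bounded.

\section{Two-level conditional gradient method}

Let now $D$ be bounded. The second method of \cite{Kon17}, denoted by (CGRM), starts from $w^0\in D$ with $l=1$. At the current point $x$ it finds a maximizer $y\in D$ of
$$
\mu(x,y)=\langle\varphi_l'(x),x-y\rangle .
$$
If the maximal value $\mu$ is at most $\delta_l$, it puts $w^l=x$ and increases $l$ by one. Otherwise it moves to $x+\lambda\mu(y-x)$, where $\lambda$ is the largest of the numbers $1,\theta,\theta^2,\dots$ such that
\begin{equation}\label{eq:cg}
\lambda\mu\le1,\qquad\varphi_l(x+\lambda\mu(y-x))\le\varphi_l(x)-\beta\lambda\mu^2 .
\end{equation}
By \cite[Theorem 3]{Kon17}, $\{w^l\}$ converges strongly if $\rho_l\to0$. For this method a constant ratio is not enough. Without regularization, divergence of conditional gradient iterates was shown in \cite{BCP22}. Our example uses the same device of long runs of steps towards opposite sides of $D$.

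\begin{theorem}\label{thm:4}
Let $H$ be infinite-dimensional and let {\bf (A2)} hold with $\inf\rho_l>0$. For any $\beta,\theta\in(0,1)$ there is a problem satisfying {\bf (A1)}, with a bounded set $D\ni0$, such that the sequence $\{w^l\}$ generated by (CGRM) from $w^0=0$ does not converge weakly.
\end{theorem}
{\bf Proof.} Take orthonormal vectors $e^0,e^1,\dots$ and write $x_j=\langle x,e^j\rangle$. Fix $b\in(0,1/2]$ with $40b^2\le\inf\rho_l$, and now put $\kappa=(1-\beta)b^2/160$. The set $D$ will be the closed convex hull of $0$ and the points
$$
v^j=b\Big(\chi_je^0+\sum_{1\le i<j}r_ie^i+e^j\Big),\quad j\ge1,
$$
where $\chi_j=\pm1$ and $r_j\in[1/(4j),1/(2j)]$ are chosen below. For any such choice, $D$ lies in the ball of radius $2b$ centered at $0$.

As before, we first run an auxiliary process. In phase $j$ it uses $\lambda=1$ and replaces $f'(x)$ with $g^j=-c_je^j$, where $0<c_j\le1-\beta$. Then
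$$
\mu(x,y)=c_j(y_j-x_j)+\varepsilon_l\langle x,x-y\rangle .
$$
Let $x\in D$ and $0\le x_j\le b/2$. If $\mu(x,y)>\delta_l\ge40b^2\varepsilon_l$ for some $y\in D$, then $c_jb+8b^2\varepsilon_l>40b^2\varepsilon_l$, that is,
\begin{equation}\label{eq:c}
8b^2\varepsilon_l<c_jb/4 .
\end{equation}
Every generating point $y\ne v^j$ of $D$ has $y_j\le b/2$, so (\ref{eq:c}) implies $\mu(x,v^j)-\mu(x,y)\ge c_jb/4$. Hence $v^j$ is the unique maximizer, and $c_jb/4\le\mu\le2c_jb\le1$. Thus the process moves if and only if $\mu(x,v^j)>\delta_l$, and it moves towards $v^j$. In particular, it does not depend on the points $v^i$ with $i>j$.

Since $\varepsilon_l\to0$ and $\delta_l\to0$, a move occurs after finitely many changes of $l$. Each move increases $x_j$ by an amount between $c_jb^2/8$ and $2c_jb^2$. The phase begins with $x_j=0$. We end it as soon as $x_j\ge b/(4j)$, and put $r_j=x_j/b$. We choose $c_j$ so small that $r_j\le1/(2j)$, that (\ref{eq:R0}) holds, and that (\ref{eq:c}) fails at the beginning of the phase. The last requirement makes the initial point of each phase a member of $\{w^l\}$.

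Let $\{x^k\}$ list the distinct successive points of the process. After phase $j$ their $j$-th coordinate remains equal to $br_j$, so (\ref{eq:R2}) holds. Condition (\ref{eq:R1}) follows from $b^2/8\ge5\kappa$. Take $f$ from Lemma \ref{lm:4}; since $D$ is bounded, {\bf (A1)} holds. By (\ref{eq:int}), (\ref{eq:c}) and $c_j\le4\mu/b$, each move satisfies
$$
\varphi_l(x^{k+1})-\varphi_l(x^k)\le-\mu^2+8b^2\varepsilon_l\mu^2+80\kappa\mu^2/b^2\le-\beta\mu^2 .
$$
So (\ref{eq:cg}) holds with $\lambda=1$, and (CGRM) reproduces the process.

Phase $j$ takes its initial point $x$ to $(1-r_j)x+r_jv^j$, and $\sum r_j=\infty$. We keep $\chi_j=1$ until a phase ends with $\langle x,e^0\rangle>b/2$, then keep $\chi_j=-1$ until a phase ends with $\langle x,e^0\rangle<-b/2$, and so on. Each run is finite, hence $\{\langle w^l,e^0\rangle\}$ diverges.
\QED

\section{Conclusions}

We determined how accurately the perturbed problems must be solved in the two-level methods with a geometric regularization sequence. Among monotone ratios $\delta_l/\varepsilon_l$, strong convergence on all problems holds exactly for the bounded ones in the gradient projection version, and exactly for the vanishing ones in the conditional gradient version. With a constant ratio, the gradient projection version attains the complexity order of the basic method, and its iterates have bounded cubic variation, the exponent being sharp. Oscillating ratios that are covered neither by the convergence theorems nor by the counterexamples remain to be studied.

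\end{document}
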